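# DP-AdamMS: The Adam Update Can Be Recovered in Quadratically Fewer Private Steps (If You Release Truncated Squares)

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Shpilevskiy and Lécuyer showed that DP-AdamBC, which subtracts the variance of the Differential Privacy (DP) noise from Adam's second moment, consistently estimates the Adam update when gradients are stationary. We determine how many steps this estimation requires. Let $\kappa$ be the ratio of the noise variance to a coordinate's second moment. DP-AdamBC needs order $\kappa^2$ steps, and so does every other post-processing of DP-SGD gradients. We give an optimizer with the same privacy guarantee, DP-AdamMS, that needs order $\kappa$ steps on coordinates of bounded kurtosis and at most order $\kappa^2$ on the others. It is told neither the scale nor the tails of the gradients, and its error bound holds on arbitrary training trajectories. We also find the optimal number of steps over all private algorithms, up to constants, as a function of noise, accuracy, tails and dimension.

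## 1 Introduction

Adam (Kingma and Ba 2015) divides a moving average of gradients by the square root of a moving average of their squares. Under DP-SGD's recipe of clipping and adding noise (Abadi et al. 2016), the second average mostly measures the noise. Tang, Shpilevskiy and Lécuyer (2024) subtract the known noise variance. Their main result (their Proposition 2) is that, for stationary gradients, the corrected update converges in probability to the un-noised one as the averaging windows grow.

That result gives no rate, and the rate matters. In their text classification experiment, the noise variance is about $2.4\times10^{-8}$ and the median second moment is about $4.1\times10^{-13}$, so $\kappa\approx6\times10^4$. Later work privatizes the squared gradient separately (Kalinin, Upadhyay and Lampert 2025), but the number of steps still grows as $\kappa^2$. Ganesh, McMahan and Thakurta (2025) argue that both approaches break down in high dimension.

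Our starting point is that a square truncated at $a^2$ has slope at most $2a$. Applied to each coordinate of the mini-batch gradient, it can be released with noise proportional to $a$, in any dimension. All truncation levels can also share one privacy budget, so each coordinate can pick its level after the release.

Our contributions are:

1. We show that no post-processing of DP-SGD gradients recovers the Adam update in fewer than order $\kappa^2$ steps, even for light-tailed gradients (§3).
2. We introduce DP-AdamMS and bound its distance from un-noised Adam without assuming stationarity. Under stationarity, this strengthens consistency to a rate that is linear in $\kappa$ for light tails (§4).
3. We prove matching upper and lower bounds over all private algorithms. They show that the linear rate is optimal in high dimension, and that some dependence on tails is unavoidable (§5).

Proofs are in the appendices.

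## 2 Adam and the Length of Its Averaging Window

There are $N$ examples, and each joins the batch at step $t$ independently with probability $q=B/N$. Per-example gradients are clipped to vectors $x_{t,j}\in\mathbb R^d$ of Euclidean norm at most $C$. With noise multiplier $\sigma$, put
$$\bar g_t=\frac1B\sum_{j\in\text{batch}}x_{t,j},\qquad \Phi=\Big(\frac{\sigma C}{B}\Big)^2 .$$
Two datasets are neighbors if one is obtained from the other by replacing an example with a null example, whose gradient is zero. We fix $\sigma_0>0$ and assume $\sigma\ge\sigma_0$. Unspecified constants may depend on $\sigma_0$. Scalar operations act coordinatewise, and we usually omit the coordinate index.

For $i=1,2$, Adam's moving averages at step $t$ and their *windows* are
$$\langle y\rangle_i=\frac1{n_i}\sum_{\tau=1}^t\beta_i^{t-\tau}y_\tau,\qquad n_i=\frac{1-\beta_i^t}{1-\beta_i}.$$
The weights sum to one and are at most $1/n_i$, so their squares sum to at most $1/n_i$. Un-noised Adam uses $m^c_t=\langle\bar g\rangle_1$ and $v^c_t=\langle\bar g^2\rangle_2$.

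**Assumption 1 (Stationarity).** The clipped gradients $x_{t,j}=x_j$ do not depend on $t$.

The $\bar g_t$ are then i.i.d., and the target is the same as in Tang et al.:
$$u=\mu/\sqrt s,\qquad \mu=\mathbb E\bar g,\qquad s=\mathbb E\bar g^2 .$$

Let $\kappa,A\ge1$ and $0<\xi\le1$. A coordinate is **$(\kappa,A,\xi)$-regular** if
$$\Phi/\kappa\le s\le2\Phi/\kappa\qquad\text{and}\qquad \mathbb E(\bar g^2-A^2s)_+\le\xi s/4. \tag{1}$$
An estimator $\hat u$ is **$(\kappa,A,\xi)$-accurate** if $\mathbb P(|\hat u-u|\le\xi)\ge3/4$ for every dataset $(x_1,\dots,x_N)$ and each of its regular coordinates.

*Remark.* The parameter $A$ measures tails, and every coordinate satisfies the second condition for some $A$. If the kurtosis $\mathbb E\bar g^4/s^2$ is at most $M$, then $A^2=M/\xi$ works, because $(x^2-a^2)_+\le x^4/(4a^2)$. For Gaussian tails, $A^2=O(\ln(2/\xi))$.

Our lower bounds are stated in the range
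$$\xi\le10^{-3},\quad q\le10^{-3},\quad B\ge8\ln(1/\xi),\quad A\ge6,\quad \kappa\ge\max(1,\sigma^2). \tag{2}$$

## 3 Adam Update from Noisy Gradients

### 3.1 Bias correction leaves a large variance

DP-SGD releases $\tilde g_t=\bar g_t+\mathcal N(0,\Phi I)$, and DP-AdamBC estimates $s$ by $\langle\tilde g^2\rangle_2-\Phi$. Under Assumption 1,
$$\operatorname{Var}(\tilde g^2)=\operatorname{Var}(\bar g^2)+4s\Phi+2\Phi^2 .$$
The last term gives the denominator a relative error of order $\kappa/\sqrt{n_2}$. The error of the numerator, relative to $\sqrt s$, is only of order $\sqrt{\kappa/n_1}$. Order $\kappa^2/\xi^2$ steps suffice for DP-AdamBC (Appendix D).

### 3.2 No other post-processing does better

**Proposition 1.** *Under Assumption 1 and (2), any $(\kappa,A,\xi)$-accurate estimator computed from the DP-SGD gradients $\tilde g_1,\dots,\tilde g_t$ needs $t\ge\kappa^2/(1000\,\xi^2)$.*

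This holds already for $A=6$, so light tails do not help. A faster method must change what is released.

## 4 DP-Adam, Multi-Scale (DP-AdamMS)

Define the levels
$$a_{-1}=0,\qquad a_k=2^k\sqrt{(1-\beta_2)\Phi}\quad\text{for }0\le k\le K=\Big\lceil\tfrac12\log_2\tfrac1{1-\beta_2}\Big\rceil,$$
so that $a_K\ge\sqrt\Phi$. Cut the square into the pieces
$$\psi_k(x)=\frac{\min(x^2,a_k^2)-\min(x^2,a_{k-1}^2)}{2a_k}.$$
Each $\psi_k$ is nonnegative and 1-Lipschitz, and varies only where $a_{k-1}<|x|<a_k$. Hence
$$\sum_{j\le k}2a_j\psi_j(x)=\min(x^2,a_k^2),\qquad \sum_{k\le K}|\psi_k(x)-\psi_k(y)|\le|x-y|. \tag{3}$$

Fix a budget share $\rho\in(0,1)$ and a failure probability $\alpha\in(0,1)$. Set
$$\Phi_1=\frac{\Phi}{1-\rho},\quad \Phi_2=\frac\Phi\rho,\quad \ell_k=\ln\frac{4(k+1)(k+2)}{\alpha},\quad \lambda_k=\sqrt{\frac{2\ell_k\Phi_2}{n_2}},\quad \zeta=4\sqrt{\frac{\ell_0}{n_2}}.$$

**Algorithm 1: DP-AdamMS.** For $t=1,\dots,T$:

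1. Sample a batch and compute $\bar g_t$ at $\theta_{t-1}$.
2. With independent noises, release $\tilde g_t=\bar g_t+\mathcal N(0,\Phi_1I)$ and $\tilde\psi_{k,t}=\psi_k(\bar g_t)+\mathcal N(0,\Phi_2I)$ for $0\le k\le K$.
3. Set $\hat m_t=\langle\tilde g\rangle_1$ and $\check v_t=\sum_k2a_k\big(\langle\tilde\psi_k\rangle_2-\lambda_k\big)_+$.
4. If $\zeta>1/2$, set $\hat v_t=\check v_t$. Otherwise let $\hat v_t$ be the point nearest to $\check v_t$ in
$$I_t=\Big[\frac{\langle\tilde g^2\rangle_2}{1+\zeta}-\Phi_1,\ \frac{\langle\tilde g^2\rangle_2}{1-\zeta}-\Phi_1\Big].$$
5. Set $\hat u_t=\hat m_t/\sqrt{\max(\hat v_t,a_0^2)}$ and $\theta_t=\theta_{t-1}-\eta\hat u_t$.

Step 3 uses soft thresholding (Donoho and Johnstone 1994) to discard the levels a coordinate rarely reaches, which carry most of the noise. Step 4 keeps the result inside a confidence interval around the DP-AdamBC estimate.

**Privacy analysis.** DP-SGD is accounted for by composing the pair
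$$P_0=\mathcal N(0,\sigma^2),\qquad P_1=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2).$$

**Proposition 2 (Privacy of DP-AdamMS).** *For any two neighboring datasets, the two laws of all releases of Algorithm 1 are the images of $P_0^{\otimes T}$ and $P_1^{\otimes T}$ under a single randomized map. So every $(\epsilon,\delta)$ or Rényi guarantee computed for DP-SGD from this pair also holds for DP-AdamMS.*

**Tracking Adam without stationarity.** The next result compares DP-AdamMS with un-noised Adam on the gradients actually encountered. These may depend arbitrarily on earlier noise.

**Proposition 3.** *For each step $t$ and each coordinate, with probability at least $1-\alpha$, all of the following hold:*
$$|\hat m_t-m_t^c|\le\sqrt{2\ell_0\Phi_1/n_1}, \tag{4}$$
$$|\hat v_t-v_t^c|\le\min_{0\le k\le K}\Big\{8a_k\lambda_k+\big\langle(\bar g^2-a_k^2)_+\big\rangle_2\Big\}, \tag{5}$$
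$$|\hat v_t-v_t^c|\le4\zeta\,(v_t^c+\Phi_1). \tag{6}$$

Tang et al. state a second moment deviation of order $\Phi/\sqrt{n_2}$ for a trajectory fixed in advance, and of order $(\Phi+C\sqrt\Phi)/\sqrt{n_2}$ for an adaptive one (their Propositions 3 and 4). If a coordinate's gradients stay below $a\in[a_0,\sqrt\Phi]$ in magnitude, (5) gives order $a\sqrt{\Phi/n_2}$, up to an iterated logarithm, on adaptive trajectories.

**Consistency of DP-AdamMS.** Suppose the $\bar g_t$ are i.i.d. with $s>0$, and let $\beta_1,\beta_2\to1$ and $t\to\infty$. Then $\hat m_t\to\mu$ and both endpoints of $I_t$ tend to $s$ in probability, while $a_0\to0$. So $\hat u_t\to u$ in probability, as for DP-AdamBC. The following result gives the speed.

**Proposition 4.** *There is a constant $c=c(\alpha,\rho,\sigma_0)$ with the following property. Under Assumption 1, consider any $(\kappa,A,\xi)$-regular coordinate, and put $\Lambda=\ln\ln(16A/\xi)$. If $t\ge1/(1-\beta_2)$ and*
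$$n_1\ge\frac{c\,\kappa}{\xi^2},\qquad n_2\ge\frac{c\,\kappa\,\min(\kappa,\,A^2\Lambda)}{\xi^2},$$
*then $|\hat u_t-u|\le\xi$ with probability at least $1-2\alpha$.*

The algorithm does not take $\kappa$, $A$ or $\xi$ as input, and the bound does not involve $d$. Taking $\beta_1=\beta_2=1-1/t$ gives $n_1,n_2\ge t/2$. So at any fixed accuracy and kurtosis, DP-AdamMS needs $O(\kappa)$ steps, against order $\kappa^2$ for DP-AdamBC.

## 5 Optimality Among All Private Algorithms

We now allow any private algorithm with full access to $x_1,\dots,x_N$. This includes correlated noise, adaptive clipping and per-example statistics. Define
$$T^*=\frac1{\xi^2}\min\Big\{\kappa A^2,\ \ \sigma^2dA^4,\ \ \frac{\kappa^2}{\sigma^2}\Big\}.$$

An algorithm is $(2,\epsilon)$-RDP if the order-2 Rényi divergence between its output laws on neighboring datasets is at most $\epsilon$. By Mironov, Talwar and Zhang (2019), $t$ steps of DP-SGD are $(2,\epsilon_t)$-RDP with
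$$\epsilon_t=t\ln\big(1+q^2(e^{1/\sigma^2}-1)\big)=O(tq^2/\sigma^2).$$

**Proposition 5.** *Under Assumption 1 and (2), there are constants $c,c'>0$ depending only on $\sigma_0$ such that the following hold.*

*(a) Let an algorithm be $(\kappa,A,\xi)$-accurate. If it is $(2,\epsilon)$-RDP, then*
$$\epsilon\ge c\min\{1,\ q^2T^*/\sigma^2\}.$$
*If it is $(\epsilon,\delta)$-DP with $\delta\le1/N$, the same lower bound holds for $\epsilon^2$.*

*(b) For every $t\ge c'T^*$, some $t$-step algorithm with the privacy guarantee of Proposition 2 is $(\kappa,A,\xi)$-accurate.*

**Discussion.** Suppose $T^*\le\sigma^2/q^2$, so that $T^*$ steps of DP-SGD have bounded privacy cost. Then recovering the Adam update costs as much privacy as $\Theta(T^*)$ steps of DP-SGD.

For light tails in high dimension, meaning $A^2\le\kappa/\sigma^2\le dA^2$, we have $T^*=\kappa A^2/\xi^2$. DP-AdamMS attains this up to the factor $\Lambda$, without knowing $\kappa$ or $A$.

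For unrestricted tails, $T^*=\kappa^2/(\sigma^2\xi^2)$, which DP-AdamBC attains when $\sigma$ is constant. Any improvement in the exponent of $\kappa$ must therefore depend on the tails.

**Comparisons to previous work.** DP-AdamW-BC (Chooi et al. 2025) uses the correction of Tang et al., so Proposition 1 applies to it.

Independent and joint moment estimation (Kalinin et al. 2025; see also Ganesh et al. 2025) introduced the idea of spending budget on a separate second moment release, which we use. They calibrate the noise to the untruncated square, whose sensitivity is at least $(C/B)^2$. With independent noise across steps, this needs at least order $\kappa^2/(\sigma^2\xi^2)$ steps, even for light tails. Methods that rescale gradients before clipping (Li et al. 2023; Tasnim, Sankar and Kosut 2026) fall outside Proposition 1 but are subject to Proposition 5(a).

Two works are closest to our estimator. Asi et al. (2021) estimate coordinatewise second moments by truncating per-example squares at dyadic levels. They split the budget across levels, and their noise grows as $\sqrt d$. The term $\sigma^2dA^4$ in $T^*$ comes from this type of mechanism. Dong et al. (2024) estimate a sum by cutting its domain into dyadic pieces that share a budget, and then thresholding. We borrow this structure. Both works calibrate noise to the *range* of each piece. We apply continuous pieces to the batch mean and calibrate to their *slope*, which lets all $d$ coordinates share the budget as well.

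Our lower bound uses the fingerprinting distribution of Tardos (2003), brought to privacy by Bun, Ullman and Vadhan (2014), with a correlation argument in the style of Dwork et al. (2015). Placing the hard instance in a few large examples is standard for heavy-tailed means (Kamath, Singhal and Ullman 2020; Narayanan 2023). To our knowledge, the dimension-free linear rate and the characterization by $T^*$ are new.

## References

- Abadi, M., et al. 2016. Deep learning with differential privacy. *CCS*.
- Asi, H.; Duchi, J.; Fallah, A.; Javidbakht, O.; Talwar, K. 2021. Private adaptive gradient methods for convex optimization. arXiv:2106.13756.
- Bun, M.; Ullman, J.; Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Chooi, J.; Cong, K.; Li, R.; Sun, L. 2025. DP-AdamW: Investigating decoupled weight decay and bias correction in private deep learning. arXiv:2511.07843.
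- Dong, W.; Luo, Q.; Fanti, G.; Shi, E.; Yi, K. 2024. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. arXiv:2403.10116.
- Donoho, D.; Johnstone, I. 1994. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*.
- Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; Vadhan, S. 2015. Robust traceability from trace amounts. *FOCS*.
- Ganesh, A.; McMahan, B.; Thakurta, A. 2025. On design principles for private adaptive optimizers. arXiv:2507.01129.
- Kalinin, N.; Upadhyay, J.; Lampert, C. 2025. Continual release moment estimation with differential privacy. arXiv:2502.06597.
- Kamath, G.; Singhal, V.; Ullman, J. 2020. Private mean estimation of heavy-tailed distributions. *COLT*.
- Kingma, D.; Ba, J. 2015. Adam: A method for stochastic optimization. *ICLR*.
- Li, T., et al. 2023. Differentially private adaptive optimization with delayed preconditioners. *ICLR*.
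- Mironov, I.; Talwar, K.; Zhang, L. 2019. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.
- Narayanan, S. 2023. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
- Tang, Q.; Shpilevskiy, F.; Lécuyer, M. 2024. DP-AdamBC: Your DP-Adam is actually DP-SGD (unless you apply bias correction). *AAAI*. arXiv:2312.14334.
- Tardos, G. 2003. Optimal probabilistic fingerprint codes. *STOC*.
- Tasnim, N.; Sankar, L.; Kosut, O. 2026. DP-MacAdam: Differentially private mechanism with adaptive clipping and adaptive momentum. arXiv:2606.05435.

## Appendix A: Proof of Proposition 1

View a dataset as an $N\times d$ matrix with rows $x_j$. Any matrix whose rows have norm at most $C$ arises from the linear losses $\theta\mapsto x_j^\top\theta$. The regularity and the target $u$ of a coordinate depend only on its column. Both lower bounds use the following two columns.

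Assume (2), let $1\le H\le A/6$, and put $\mu=\sqrt{\Phi/\kappa}$. Let $L$ be the smallest even integer with $Lq(1-q)\ge5\xi/H^2$. Put $r=Lq$, and define $h>0$ by $h^2r(1-q)=5\xi\mu^2$. Then
$$h\le H\mu,\qquad L\le2+\frac{6\xi}{qH^2},\qquad r\le0.008,\qquad L=\frac{rN}B\le\frac N{100}. \tag{7}$$
In both columns, the entries $j>L$ equal $\mu N/(N-L)$. For $j\le L$, the *quiet* column has entry $0$ and the *loud* column has entry $(-1)^jBh$.

All these entries are at most $BH\mu$ in magnitude. So a matrix with $p$ columns made of such entries, and zeros elsewhere, is a valid dataset whenever
$$p\le\kappa/(\sigma^2H^2). \tag{8}$$

**Lemma 1.** *Both columns are $(\kappa,A,\xi)$-regular, and their targets differ by more than $2\xi$.*

*Proof.* Let $b=(N-L)q\ge B/2\ge4\ln(1/\xi)\ge27$. For the quiet column, $\bar g=G:=\mu X_0/b$ with $X_0\sim\mathrm{Bin}(N-L,q)$. For the loud column, $\bar g=G+W$. Here $W$ is symmetric and independent of $G$, and $\mathbb EW^2=5\xi\mu^2$. Also $|W|\le hX$, where $X\sim\mathrm{Bin}(L,q)$ counts the sampled rows $j\le L$.

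Both means equal $\mu$. The two values of $s/\mu^2$ are $1+(1-q)/b$ and $1+(1-q)/b+5\xi$. They lie in $[1,1.05]$, which gives the first condition in (1). Since $u=(s/\mu^2)^{-1/2}$, the targets differ by at least $5\xi/(2\cdot1.05^{3/2})>2\xi$.

For the tail condition, the inequality $(x_+)^2\le e^x$ gives
$$\mathbb E(X_0-2b)_+^2\le e^{(e-3)b}\le e^{-b/4}\le\xi.$$
Also $\mathbb E(X-1)_+^2\le\mathbb EX(X-1)\le r^2$. Put $a=2\mu+h$, so that $2a\le6H\mu\le A\sqrt s$. We have
$$(x^2-4a^2)_+\le\tfrac43(|x|-a)_+^2,\qquad (|\bar g|-a)_+\le(G-2\mu)_++h(X-1)_+ .$$
Therefore, for either column,
$$\mathbb E(\bar g^2-A^2s)_+\le\frac83\Big(\frac{\xi\mu^2}{b^2}+h^2r^2\Big)\le\frac83\Big(\frac1{729}+0.041\Big)\xi\mu^2\le\frac{\xi s}4.\qquad\square$$

*Proof of Proposition 1.* Take $H=p=1$, and compare the two datasets whose only nonzero column is quiet or loud. By Lemma 1, accuracy forces the two laws of $(\tilde g_1,\dots,\tilde g_t)$ to be at total variation distance at least $1/2$. Adding the independent variable $G$ cannot increase this distance. So it suffices to bound the distance between $t$ copies of $Z\sim\mathcal N(0,\Phi)$ and $t$ copies of $Z+W$.

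Let $\omega=\mathbb EW^2/\Phi=5\xi/\kappa$ and $W'=W\mathbf 1\{|W|\le\sqrt\Phi\}$. Put $k=\lfloor\sqrt\Phi/h\rfloor+1$, which is at least 2 because $h\le\mu\le\sqrt\Phi$. Since $k^4\le14\,k!$,
$$\mathbb P(W\ne W')\le\mathbb P(X\ge k)\le\frac{r^k}{k!}\le\frac{14r^2h^4}{\Phi^2}\le15\omega^2 .$$
Let $W''$ be an independent copy of $W'$. Integrating the squared likelihood ratio, and using symmetry and $\cosh y\le1+y^2$ on $[-1,1]$, gives
$$1+\chi^2(Z+W'\,\|\,Z)=\mathbb E\,e^{W'W''/\Phi}=\mathbb E\cosh(W'W''/\Phi)\le1+\omega^2 .$$
The distance is thus at most $15t\omega^2+\frac12\sqrt{e^{t\omega^2}-1}$, which is below $1/2$ if $t\omega^2\le1/40$. Hence $t\ge1/(40\omega^2)=\kappa^2/(1000\xi^2)$. $\square$

## Appendix B: Privacy Analysis

*Proof of Proposition 2.* By (3), the map
$$x\mapsto\big(\sqrt{1-\rho}\,x,\ \sqrt\rho\,\psi_0(x),\dots,\sqrt\rho\,\psi_K(x)\big)$$
is 1-Lipschitz from $\mathbb R$ to Euclidean space. Summing squares over coordinates shows that it remains 1-Lipschitz when applied coordinatewise on $\mathbb R^d$. One example moves $\bar g_t$ by at most $C/B$. So, up to a fixed rescaling, each step releases $F(\text{batch})+\mathcal N(0,\sigma^2I)$, where $F$ has Euclidean sensitivity at most 1 and ignores null examples.

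The rest is the standard reduction, and it applies to any such $F$. Fix neighbors that differ in example $j$, and fix the earlier releases. Given a real input $U$, sample the batch among the other examples. Let $F_1$ and $F_0$ be the values of $F$ with and without example $j$, and put $w=F_1-F_0$. Output
$$F_0+Uw+\mathcal N\big(0,\sigma^2(I-ww^\top)\big).$$
The covariance is valid because $\|w\|\le1$. If $U\sim P_0$, the output has the law of the release when example $j$ is null. If $U\sim P_1$, it has the law of the release on the other dataset. Repeating this for $T$ steps defines the required map. $\square$

## Appendix C: Proof of Proposition 3

**Lemma 2.** *Let $V=v_t^c+\Phi_1$, and suppose $\zeta\le1/2$. With probability at least $1-2e^{-\ell_0}$, we have $|\langle\tilde g^2\rangle_2-V|\le\zeta V$.*

*Proof.* Let $Y\sim\mathcal N(g,\Phi_1)$ and $2\nu\Phi_1<1$. Using $\ln y\le y-1$,
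$$\ln\mathbb E\,e^{\nu Y^2}=\frac{\nu g^2}{1-2\nu\Phi_1}+\frac12\ln\frac1{1-2\nu\Phi_1}\le\frac{\nu(g^2+\Phi_1)}{1-2\nu\Phi_1}.$$
Put $x=\zeta/4=\sqrt{\ell_0/n_2}$. Fix a sign and let $\nu_\tau=\pm x\beta_2^{t-\tau}/(2\Phi_1)$. For either sign, $\nu_\tau/(1-2\nu_\tau\Phi_1)\le\nu_\tau/(1\mp x)$.

Given the past and the batch at step $\tau$, the variable $\tilde g_\tau$ has law $\mathcal N(\bar g_\tau,\Phi_1)$. Conditioning successively gives
$$\mathbb E\exp\Big(\pm\frac{xn_2}{2\Phi_1}\Big[\langle\tilde g^2\rangle_2-\frac V{1\mp x}\Big]\Big)\le1 .$$
By Markov's inequality, outside an event of probability $2e^{-\ell_0}$,
$$\frac V{1+x}-2x\Phi_1\le\langle\tilde g^2\rangle_2\le\frac V{1-x}+2x\Phi_1 .$$
Since $\Phi_1\le V$ and $x\le1/2$, both ends are within $4xV$ of $V$. $\square$

*Proof of Proposition 3.* Write $y_k=\langle\psi_k(\bar g)\rangle_2\ge0$ and $R(a)=\langle(\bar g^2-a^2)_+\rangle_2$.

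The differences $\hat m_t-m_t^c$ and $\langle\tilde\psi_k\rangle_2-y_k$ are fixed linear combinations of the added noises. On any trajectory they are therefore centered Gaussians, with variances at most $\Phi_1/n_1$ and $\Phi_2/n_2$. So (4) fails with probability at most $2e^{-\ell_0}=\alpha/4$. The bounds $|\langle\tilde\psi_k\rangle_2-y_k|\le\lambda_k$ fail with total probability at most $\sum_k2e^{-\ell_k}\le\alpha/2$. Lemma 2, when it applies, fails with probability at most $\alpha/4$. Assume none of these failures occurs.

Then, for every $j$,
$$0\le y_j-\big(\langle\tilde\psi_j\rangle_2-\lambda_j\big)_+\le\min(y_j,2\lambda_j).$$
By (3), $v_t^c=\sum_j2a_jy_j+R(a_K)$. Since $\lambda_j$ increases with $j$, for every $k$,
$$0\le v_t^c-\check v_t\le\sum_{j\le k}4a_j\lambda_j+\sum_{j>k}2a_jy_j+R(a_K)\le8a_k\lambda_k+R(a_k).$$

If $\zeta>1/2$, this is (5), and (6) follows from $0\le\check v_t\le v_t^c$.

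If $\zeta\le1/2$, Lemma 2 gives $v_t^c\in I_t$. Projecting onto $I_t$ cannot increase the distance to $v_t^c$, so (5) holds. The length of $I_t$ is $2\zeta\langle\tilde g^2\rangle_2/(1-\zeta^2)\le2\zeta V/(1-\zeta)\le4\zeta V$, which gives (6). $\square$

## Appendix D: Proof of Proposition 4

**Lemma 3.** *If $|m-\mu|\le\xi\sqrt s/4$ and $|v-s|\le\xi s/2$, then $|m/\sqrt v-u|\le\xi$.*

*Proof.* We have $v\ge s/2$, $|u|\le1$, and $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$. So the error is at most $|m-\mu|/\sqrt v+|\sqrt{s/v}-1|\le\sqrt2\,\xi/4+\xi/2\le\xi$. $\square$

*Proof of Proposition 4.* Note that $\Lambda\ge1$, so $n_2\ge c\kappa/\xi^2$. Since $t\ge1/(1-\beta_2)$, we have $\Phi/(2n_2)\le a_0^2\le\Phi/n_2$. For $c\ge1$ this gives $a_0^2\le s$, so the floor in step 5 only moves $\hat v_t$ toward $s$.

*Sampling error.* The variable $S=\bar g-\mu$ is a sum of independent centered terms bounded by $C/B$. Writing $v=\mathbb ES^2$, we get $\mathbb ES^4\le3v^2+(C/B)^2v$. Hence
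$$\operatorname{Var}(\bar g^2)\le\mathbb E(2\mu S+S^2)^2\le8\mu^2v+2\,\mathbb ES^4\le(8+2\kappa/\sigma^2)s^2 .$$
The same bound holds for the variance of $(\bar g^2-A^2s)_+$, which is a 1-Lipschitz function of $\bar g^2$. For large $c$, Chebyshev's inequality and (1) give, with probability at least $1-\alpha$,
$$|m_t^c-\mu|\le\frac{\xi\sqrt s}8,\qquad|v_t^c-s|\le\frac{\xi s}{16},\qquad R(A\sqrt s)\le\frac{5\xi s}{16}.$$
Assume these inequalities and (4)–(6). For large $c$, (4) gives $|\hat m_t-\mu|\le\xi\sqrt s/4$. By Lemma 3, it remains to show that $|\hat v_t-v_t^c|\le7\xi s/16$.

*Case $2A^2\Lambda>\kappa$.* Here $n_2\ge c\kappa^2/(2\xi^2)$ and $v_t^c+\Phi_1\le3\kappa s/(1-\rho)$. So (6) suffices for large $c$.

*Case $2A^2\Lambda\le\kappa$.* Here $a_0\le A\sqrt s\le\sqrt\Phi\le a_K$, so some level satisfies $A\sqrt s\le a_k\le2A\sqrt s$. Write $n_2=z\kappa A^2\Lambda/\xi^2$ with $z\ge c$. Then
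$$4^k=\frac{a_k^2}{a_0^2}\le\frac{16A^2n_2}{\kappa}\le z\Big(\frac{16A}{\xi}\Big)^5 .$$
Thus $\ell_k\le c_\alpha\Lambda(1+\ln z)$ for a constant $c_\alpha$ depending only on $\alpha$, and
$$\Big(\frac{8a_k\lambda_k}{s}\Big)^2\le\frac{512A^2\kappa\,\ell_k}{\rho\,n_2}\le\frac{512c_\alpha}{\rho}\cdot\frac{1+\ln z}{z}\,\xi^2 .$$
For large $c$ this is at most $\xi^2/64$. Since $R(a_k)\le R(A\sqrt s)$, inequality (5) gives $|\hat v_t-v_t^c|\le\xi s/8+5\xi s/16=7\xi s/16$. $\square$

Lemma 2 also holds with $\Phi$ in place of $\Phi_1$. The argument of the first case then shows that $O(\kappa^2/\xi^2)$ steps suffice for DP-AdamBC with any stability constant $\gamma'\le s$.

## Appendix E: Proof of Proposition 5

### E.1 Lower bound

Use the columns of Appendix A with
$$H^2=\min\Big\{\frac{A^2}{36},\frac\kappa{\sigma^2}\Big\},\qquad p=\min\Big\{d,\Big\lfloor\frac\kappa{\sigma^2H^2}\Big\rfloor\Big\}\ge1 .$$
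Draw $\phi_1,\dots,\phi_p$ independently and uniformly from $[0,\pi/2]$. Given these, draw independent bits $b_{ji}\sim\mathrm{Bernoulli}(\sin^2\phi_i)$ for $j\le L$ and $i\le p$.

For $i\le p$, column $i$ has entries $(-1)^jBh\,b_{ji}$ for $j\le L$, and $\mu N/(N-L)$ for $j>L$. The other columns are zero. The dataset is valid by (8). Column $i$ is quiet when $\phi_i=0$ and loud when $\phi_i=\pi/2$.

*Accuracy forces correlation.* Let $Y$ be the algorithm's output. Put $f_i(Y)=1$ if $\hat u_i$ is closer to the loud target than to the quiet one, and $f_i(Y)=-1$ otherwise. Let $F_i(\phi)=\mathbb E[f_i(Y)\mid\phi]$.

By Lemma 1, $F_i\le-1/2$ at $\phi_i=0$ and $F_i\ge1/2$ at $\phi_i=\pi/2$, whatever the other angles are. Integrating over $\phi_i$ gives $\mathbb E\,\partial_iF_i\ge2/\pi$. Each $F_i$ is a finite sum over bit patterns, and differentiating it gives
$$\partial_iF_i=\sum_{j\le L}\mathbb E[f_i(Y)S_{ji}\mid\phi],\qquad S_{ji}=\frac{2(b_{ji}-\sin^2\phi_i)}{\sin\phi_i\cos\phi_i}.$$
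Given $\phi$, the $S_{ji}$ are independent with mean 0 and variance 4. Writing $\Gamma_j(y)=\sum_if_i(y)S_{ji}$, we obtain
$$\sum_{j\le L}\mathbb E\,\Gamma_j(Y)\ge2p/\pi. \tag{9}$$

*Privacy limits correlation.* Let $Y_j$ be the output of an independent run with row $j$ made null. In the RDP case, put $\chi=e^\epsilon-1$ and $\delta=0$. In the $(\epsilon,\delta)$ case, put $\chi=(e^\epsilon-1)^2$. Conditionally on $\phi$ and all the bits,
$$\mathbb E\,\Gamma_j(Y)\le\mathbb E\,\Gamma_j(Y_j)+\sqrt{\chi\,\mathbb E\,\Gamma_j(Y_j)^2}+2\delta\sum_i|S_{ji}|. \tag{10}$$
For RDP this is the Cauchy–Schwarz inequality, since the $\chi^2$-divergence of $Y$ from $Y_j$ is at most $\chi$. For $(\epsilon,\delta)$-DP, apply the definition to the positive and negative parts of $\Gamma_j$. This bounds the difference of means by $(e^\epsilon-1)\mathbb E|\Gamma_j(Y_j)|+2\delta\sup|\Gamma_j|$, which implies (10).

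Given $\phi$ alone, $Y_j$ is independent of $(S_{ji})_i$. So $\Gamma_j(Y_j)$ has mean 0 and second moment $4p$. Average (10) using Jensen's inequality, sum over $j$, and compare with (9):
$$2p/\pi\le2L\sqrt{\chi p}+4\delta Lp .$$
By (7), $4\delta L\le0.04<1/\pi$ and $L\le\max\{4,\,12\xi/(qH^2)\}$. Hence
$$\chi\ge\frac p{4\pi^2L^2}\ge\frac1{4\pi^2}\min\Big\{\frac1{16},\ \frac{q^2pH^4}{144\,\xi^2}\Big\}.$$
Finally,
$$pH^4\ge\frac12\min\Big\{dH^4,\frac{\kappa H^2}{\sigma^2}\Big\}\ge\frac1{2\cdot36^2}\min\Big\{dA^4,\frac{\kappa A^2}{\sigma^2},\frac{\kappa^2}{\sigma^4}\Big\}=\frac{\xi^2T^*}{2\cdot36^2\,\sigma^2}.$$
If $\epsilon\le1$, then $e^\epsilon-1\le2\epsilon$ and both claims follow. If $\epsilon>1$, they are trivial. $\square$

### E.2 Upper bound

Put $a^2=2A^2\Phi/\kappa$, so that $A^2s\le a^2\le2A^2s$ on regular coordinates. At each step, release two statistics $U$ and $V$ of the batch. Add to each Gaussian noise whose variance is $2\sigma^2$ times the square of its sensitivity bound below. After rescaling, this is a release of sensitivity 1 with noise variance $\sigma^2$, so Appendix B applies.

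Use the row for the smallest term in $T^*$.

| Term | $U$ | $V$ | Sensitivities of $U$, $V$ |
|---|---|---|---|
| $\kappa A^2$ | $\bar g$ | $\min(\bar g^2,a^2)$ | $C/B$, $\ 2aC/B$ |
| $\sigma^2dA^4$ | $\bar g$ clamped to $[-a,a]$ | $\min(\bar g^2,a^2)$ | $2a\sqrt d$, $\ a^2\sqrt d$ |
| $\kappa^2/\sigma^2$ | $\bar g$ | $\frac{1-q}{B^2}\sum_{j\in\text{batch}}x_j^2$ | $C/B$, $\ (C/B)^2$ |

Counting both sampling and noise, the per-step variances of the two releases are at most:

- in row 1, $s+2\Phi$ and $a^2s+8a^2\Phi$;
- in row 2, $s+8\sigma^2da^2$ and $a^2s+2\sigma^2da^4$;
- in row 3, $s+2\Phi$ and $(s\Phi+2\Phi^2)/\sigma^2$.

In the selected row, these are $O(\xi^2T^*s)$ and $O(\xi^2T^*s^2)$, using $\Phi\le\kappa s$, $\kappa\ge\max(1,\sigma^2)$ and $\sigma\ge\sigma_0$. Let $\bar U$ and $\bar V$ be the plain averages of $t\ge c'T^*$ releases. For large $c'$, Chebyshev's inequality gives, with probability at least $3/4$,
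$$|\bar U-\mathbb EU|\le\xi\sqrt s/8,\qquad|\bar V-\mathbb EV|\le\xi s/8 .$$

In rows 1 and 2, estimate $(\mu,s)$ by $(\bar U,\bar V)$. By (1), $|\mathbb EV-s|\le\xi s/4$ and
$$|\mathbb EU-\mu|\le\mathbb E(|\bar g|-a)_+\le\frac{\mathbb E(\bar g^2-a^2)_+}{2a}\le\frac{\xi\sqrt s}8 .$$

In row 3, $\mathbb EV=s-\mu^2$. Estimate $(\mu,s)$ by $(\bar U,\bar V+\bar U^2)$, and note that $|\bar U^2-\mu^2|\le3\sqrt s\,|\bar U-\mu|\le3\xi s/8$.

In every row, Lemma 3 shows that the resulting update is within $\xi$ of $u$. $\square$

## Appendix F: Limitations

Our results concern estimation of the Adam update. We ran no experiments and do not claim that a more faithful update trains a better model; Ganesh et al. (2025) give reasons why it may not.

DP-AdamMS multiplies the first moment's noise variance by $1/(1-\rho)$. It stores $K+1$ extra averages per coordinate, which is six at $\beta_2=0.999$, and it needs the batch sum before noise is added. The constants are not optimized, so the gain appears only for long windows. For the median coordinate in the example of §1, even $\kappa$ steps are more than the roughly $10^4$ steps of that run.

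Proposition 5 is tight only in the range (2) and when $T^*=O(\sigma^2/q^2)$. Its part (b) uses knowledge of $\kappa$ and $A$. We do not know whether the factor $\Lambda$ is necessary without that knowledge.
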